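# A Complete and Decidable Logic for Temporal and Jurisdictional Classifier Models with Unbounded Case Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal logic of temporal and jurisdictional classifier models, due to Di Florio, Dong and Rotolo, describes legal case-based reasoning with conflicting precedents. Its completeness theorem and its formula for *per incuriam* presuppose a bound, fixed in advance, on the number of decided cases. We remove the bound. We give a calculus that is sound and weakly complete for models with any finite number of decided cases, in a language where *per incuriam*, potential overruling and best binding precedents are primitive. Satisfiability is ExpTime-complete. Exponentially many decided cases suffice for a model, and are sometimes necessary. As in the original framework, relevance is an arbitrary relation. We also show that the original axiomatisation needs a correction, and derive a corrected completeness theorem for its models.

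**Keywords:** Modal logic, legal case-based reasoning, completeness, complexity

## 1 Introduction

A classifier that predicts judicial outcomes should respect precedent, and checking this requires a formal account of precedential constraint. Horty's models [12] provide one for consistent case bases. Liu et al. [15] connect them with the classifier logic of Liu and Lorini [14]. Actual case bases may be inconsistent [4], and courts then take into account when and by whom each precedent was decided [3,6].

Di Florio, Dong and Rotolo [7] bring these elements into a modal logic, TJCL. They define overruling, decisions *per incuriam*, and a principle for resolving conflicts. Their main logical result [7, Prop. 3] states that TJCL and its common law extension TJCL⁺ are sound and complete. It is relative to a fixed finite set $\mathtt{Names}_d$, from which every decided case takes a name. A validity therefore speaks only about case bases of size at most $|\mathtt{Names}_d|$, and the formula for *per incuriam* changes with that set. Decidability is not addressed in [7], nor, to our knowledge, in later work.

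In this paper we drop $\mathtt{Names}_d$ and require only that the decided cases be finite in number. We add the legal operators and strict tense operators to the language. For the resulting logic, Theorem 1 gives:

- a sound and weakly complete calculus with finitely many schemes and finitary rules;
- an exponential bound on the number of decided cases needed to satisfy a formula, with a matching lower bound;
- ExpTime-completeness of satisfiability.

The calculus printed in [7] turns out to be unsound or incomplete, depending on how one rule is read (Proposition 2). Our proofs do not rely on it, and Corollary 1 supplies a replacement for the models of [7].

Section 2 explains the problem informally. Section 3 presents the models, the calculus and the main theorem. Section 4 characterises satisfiability by finite certificates. Section 5 gives the decision procedure and finishes the proof.

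## 2 Precedents and the Size of the Case Base

Suppose that a self-bound court $c$ decides $s_1$ for the plaintiff, then $s_2$ for the defendant, and then $s_3$ for the plaintiff. Later, a higher court decides $s_4$ for the plaintiff. Both $s_1$ and $s_2$ are relevant for $s_3$, and $s_2$ is relevant for $s_4$. There are no other relevance links.

Case $s_3$ is *per incuriam*, because it went against the more recent of its two precedents. However, $s_4$ overrules $s_2$, so the only surviving precedent of $s_3$ is $s_1$. A case can thus agree with its best binding precedents and still be *per incuriam*. Can this happen when nothing is overruled? That is a question about all finite case bases, and no single choice of $\mathtt{Names}_d$ expresses it.

One might read the disjunctions over $\mathtt{Names}_d$ in [7] as quantifiers over decided cases. Allowing such quantifiers freely gives first-order logic over finite relevance graphs. Its validities are not recursively enumerable, by Trakhtenbrot's theorem [18], so no effective complete calculus would exist. We take the legal notions themselves as primitive instead.

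## 3 Language and Open Classifier Models

### 3.1 Open Classifier Models

Let $\mathit{Atm}_0$ be the disjoint union of countably infinite sets $\mathtt{Facts}$ and $\mathtt{Names}$ and a finite nonempty set $\mathtt{Courts}$. A *jurisdiction* consists of two relations on $\mathtt{Courts}$: a transitive irreflexive relation $\mathcal H$ ("is higher than") and a relation $\mathcal B$ ("binds"). For $o\in\{0,1\}$, put $\bar o=1-o$.

**Definition 1 (Structure).** A *structure* is a tuple $C=(S,V,f,\mathit{Jur},\le,\mathcal R,I)$, where:

- $S$ is a nonempty countable set of states;
- $V:S\to2^{\mathit{Atm}_0}$ gives each state $x$ exactly one court $c(x)$, and gives each name to at most one state;
- $f:S\to\{0,1,?\}$ is the decision function, and $S_d=\{x: f(x)\ne{?}\}$ is the set of *decided* states;
- $\mathit{Jur}$ is a jurisdiction, and $\le$ is a total preorder on $S$ with strict part $<$;
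- $\mathcal R\subseteq S\times S$, where $y\mathcal Rx$ means that $y$ is relevant for $x$;
- $I\subseteq S$ is the set of *marked* states.

The structure is *named* if every state has a name.

The marks stand for *per incuriam* decisions. The remaining legal notions are defined relative to them.

**Definition 2 (Precedents and exceptions).**

- The *precedents* of $x$ form the set $\pi_x=\{y\in S_d: y\mathcal Rx,\ y<x\}$. The *potentially binding* ones form $\beta_x=\{y\in\pi_x: c(y)\mathcal Bc(x)\}$.
- Court $c'$ *may overrule* $c$ if $c'\mathcal Hc$ or $c'=c$, and moreover not $c\mathcal Bc'$.
- A pair $(y,u)$ is an *overruling pair* if $y$ and $u$ are decided with opposite outcomes, $y<u$, and $c(u)$ may overrule $c(y)$. Let $\omega_y$ be the set of all $u$ such that $(y,u)$ is an overruling pair and $y\mathcal Ru$.
- A state $y$ is *overruled* if $\omega_y\setminus I\neq\emptyset$. It is *spent at* $x$ if $u<x$ for some $u\in\omega_y\setminus I$.
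- A state $y$ is *in force for* $x$ if $y\in\beta_x$, $y$ is not spent at $x$, and $y\in I$ implies $c(y)\mathcal Hc(x)$.
- A state $y$ *outranks* $y'$ if $c(y)\mathcal Hc(y')$, or if $c(y)=c(y')$ and $y'<y$. This is a strict partial order.
- The set $\bar\beta_x$ consists of the $y\in\beta_x$ that are not overruled and are not marked states of court $c(x)$. The set $\mathit{Best}_x$ consists of the members of $\bar\beta_x$ outranked by no member of $\bar\beta_x$.

An immediate consequence is that

$$\text{if }(y,u)\text{ is an overruling pair, then }y\notin\beta_u.\tag{1}$$

**Definition 3 (Open model).** A structure is *coherent* if the following holds at every state $x$.

> **(PI)** $x\in I$ iff $x$ is decided and some $y$ in force for $x$, with $f(y)\neq f(x)$, outranks every $y'$ in force for $x$ with $f(y')=f(x)$.

An *open model* is a named coherent structure in which $S_d$ is finite. The class of open models is $\mathbf{OCM}$. Its subclass $\overline{\mathbf{OCM}}$ is defined by two conditions from [7]:

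- **(SD)** $\mathcal H\subseteq\mathcal B\subseteq\mathcal H\cup\{(c,c):c\in\mathtt{Courts}\}$;
- **(O)** every decided state is strictly earlier than every undecided state.

The right side of (PI) uses only the marks of decided states earlier than $x$. When $S_d$ is finite, there is therefore exactly one coherent marking. Also, the states of a named structure can be identified with their valuations. Hence the class $\mathbf{TJCM}$ of [7] consists of the open models in which the names of decided states lie in $\mathtt{Names}_d$ and the names of undecided states lie outside it. Adding (SD) and (O) gives $\overline{\mathbf{TJCM}}$.

The legal notions are defined in [7] under (SD) and (O), and there they agree with ours. In particular, (SD) makes "not $c\mathcal Bc'$" automatic when $c'\mathcal Hc$. In $\bar\beta_x$ we apply the *per incuriam* test to the precedent, as the text and the formula $\mathsf{Binding}_n$ of [7] do.

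*Remark 1 (Renaming).* Let $N$ be a finite set of names. In any structure we may erase the names outside $N$ and give each state a new name outside $N$. In doing so, we may put one chosen name outside $N$ on one chosen state. Coherence is unaffected, and so is the truth of formulas whose names lie in $N$.

### 3.2 Open Classifier Logic

**Definition 4 (Language and satisfaction).** Formulas are given by

$$\varphi::=p\mid\mathsf t(o)\mid\mathtt H(c,c')\mid\mathtt B(c,c')\mid\mathsf{Inc}\mid\neg\varphi\mid\varphi\wedge\varphi\mid M\varphi ,$$

where $p\in\mathit{Atm}_0$, $o\in\{0,1,?\}$, and $M$ is one of the eight modalities below. The five kinds of atoms are interpreted by $V$, $f$, $\mathcal H$, $\mathcal B$ and $I$, respectively. The formula $M\varphi$ holds at $x$ iff $\varphi$ holds at some member of $\rho_M(x)$.

| $M$ | $\rho_M(x)$ | $M$ | $\rho_M(x)$ |
|---|---|---|---|
| $\Diamond$ | $S$ | $\mathtt R^\exists$ | $\{y:y\mathcal Rx\}$ |
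| $\langle\le\rangle$ | $\{y:x\le y\}$ | $\mathsf{Sup}$ | $\pi_x$ |
| $\mathsf F$ | $\{y:x<y\}$ | $\mathsf{POver}$ | $\omega_x$ |
| $\mathsf P$ | $\{y:y<x\}$ | $\mathsf{Best}$ | $\mathit{Best}_x$ |

The language of [7] is the fragment without $\mathsf{Inc}$ whose modalities are $\Diamond$, $\langle\le\rangle$ and $\mathtt R^\exists$. We write $\Box$ and $[\le]$ for the duals of the first two, $\mathsf d$ for $\neg\mathsf t(?)$, and $n{:}\varphi$ for $\Diamond(n\wedge\varphi)$. The size $|\varphi|$ is the number of distinct subformulas of $\varphi$.

In the following abbreviations, adapted from [7], $c,c'$ range over courts, $o$ over $\{0,1\}$, and $n,m$ over names. The formula $\mathsf{Pw}(c',c)$ is $\neg\mathtt B(c,c)$ if $c'=c$, and $\mathtt H(c',c)\wedge\neg\mathtt B(c,c')$ otherwise.

$$
\begin{aligned}
\mathsf{Lower}(m)&:=\textstyle\bigvee_{c,c'}(c\wedge\mathtt H(c,c')\wedge m{:}c')\\
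\mathsf{Higher}(m)&:=\textstyle\bigvee_{c,c'}(c\wedge\mathtt H(c',c)\wedge m{:}c')\\
\mathsf{Above}(m)&:=\mathsf{Lower}(m)\vee\textstyle\bigvee_c(c\wedge m{:}c\wedge\mathsf Pm)\\
\mathsf{Below}(m)&:=\mathsf{Higher}(m)\vee\textstyle\bigvee_c(c\wedge m{:}c\wedge\mathsf Fm)\\
\mathsf{PBind}\,\varphi&:=\textstyle\bigvee_{c,c'}(c\wedge\mathtt B(c',c)\wedge\mathsf{Sup}(c'\wedge\varphi))\\
\mathsf{Overruled}&:=\mathsf{POver}\,\neg\mathsf{Inc}\\
\mathsf{Bind}\,\varphi&:=\textstyle\bigvee_c\big(c\wedge\mathsf{PBind}(\varphi\wedge\neg\mathsf{Overruled}\wedge\neg(\mathsf{Inc}\wedge c))\big)\\
\mathsf{Overrules}(n)&:=\textstyle\bigvee_{o,c,c'}\big(\mathsf t(\bar o)\wedge c'\wedge\mathsf{Pw}(c',c)\wedge\mathsf{Sup}(n\wedge c\wedge\mathsf t(o))\big)\\
\mathsf{Force}_n\varphi&:=\mathsf{PBind}\big(\varphi\wedge(\mathsf{Inc}\to\mathsf{Lower}(n))\wedge\neg\mathsf{POver}(\neg\mathsf{Inc}\wedge\mathsf Fn)\big)\\
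\mathsf{Breach}(n,m)&:=\textstyle\bigvee_o\big(\mathsf t(o)\wedge\mathsf{Force}_n(m\wedge\mathsf t(\bar o))\wedge\neg\mathsf{Force}_n(\mathsf t(o)\wedge\neg\mathsf{Below}(m))\big)
\end{aligned}
$$

In every structure, $\mathsf{Bind}$ is the diamond for $\bar\beta_x$. The formula $\mathsf{Above}(m)$ holds at the states that outrank the state named $m$, and $\mathsf{Below}(m)$ at those it outranks. If $n$ names $x$, then $\mathsf{Overrules}(n)$ defines $\omega_x$. Moreover, $\mathsf{Breach}(n,m)$ then holds at $x$ iff $x$ is decided and $m$ names a witness $y$ for the right side of (PI).

*Example 1.* Let $\mathsf{Cl}(o):=\mathsf{Best}\,\mathsf t(o)\wedge\neg\mathsf{Best}\,\mathsf t(\bar o)$. It says that the temporal hierarchical principle of [7] forces outcome $o$. In Section 2, $s_3$ satisfies $\mathsf t(1)\wedge\mathsf{Cl}(1)\wedge\mathsf{Inc}$. The question asked there is answered by

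$$\Box\neg\mathsf{Overruled}\wedge\mathsf t(o)\wedge\mathsf{Cl}(o)\to\neg\mathsf{Inc},$$

which is valid on $\overline{\mathbf{OCM}}$. Indeed, under (SD) and without overruling, the states in force for $x$ are those of $\bar\beta_x$. By $\mathsf{Cl}(o)$, each of them with outcome $\bar o$ is outranked by one with outcome $o$.

Once the bound is dropped, the language of [7] no longer expresses *per incuriam*. In fact, neither does first-order logic.

**Proposition 1.** *No first-order formula over $\le$, $\mathcal R$, $V$ and $f$ defines $I$ in all finite members of $\overline{\mathbf{OCM}}$, even when all cases come from one self-bound court.*

*Proof.* Arrange decided cases of that court in levels. Level $j$ has time $j$ and outcome $j\bmod2$, and its cases can be relevant only for level $j+1$. Nothing is overruled, and (PI) says that a case is marked iff some case relevant for it is unmarked. Each case thus acts as a NAND gate.

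Take bits $b_1,\dots,b_r$, with $r$ a power of two. Level 0 has one case. Level 1 has a case for each literal $b_i$ or $\neg b_i$, and the level 0 case is relevant for it iff the literal is true. The marks on level 1 are then the values of the literals.

From $a,\neg a,b,\neg b$, two levels of NAND gates compute $a\oplus b$ and its negation. A balanced tree of $O(r)$ cases therefore computes the parity of the bits. A first-order definition of $I$ would give circuits of constant depth and polynomial size for parity, and no such circuits exist [9]. ∎

### 3.3 Axiomatics and Completeness

We first explain why we cannot simply extend the calculus of [7]. With $@_n\varphi:=\Box(n\to\varphi)$, that calculus includes:

- the axiom nam2, $\ \mathsf d\leftrightarrow\bigvee_{n\in\mathtt{Names}_d}n$;
- the rule NAME, which infers $\varphi$ from $n\to\varphi$ when $n$ does not occur in $\varphi$;
- the totality axiom $@_n([\le]\varphi\to@_m\varphi)\vee@_m([\le]\varphi\to@_n\varphi)$.

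**Proposition 2.** *If NAME may be used with a name in $\mathtt{Names}_d$, then TJCL and TJCL⁺ are unsound for their classes. Otherwise they are incomplete.*

*Proof.* For $n\in\mathtt{Names}_d$, nam2 gives $n\to\mathsf d$, and NAME gives the invalid formula $\mathsf d$.

Now restrict NAME to the other names. The totality axiom holds whenever $\le$ is reflexive. Indeed, if its first disjunct fails, then the state named $n$ satisfies $[\le]\varphi$ and hence $\varphi$, so the second disjunct holds.

Consider all interpretations with two undecided states of the same court, in which $\le$ is the identity and $\mathcal R,\mathcal H,\mathcal B$ are empty. Let the names in $\mathtt{Names}_d$ hold nowhere, and each other name at no more than one state. All axioms of TJCL⁺ are valid on this class, and its rules preserve validity on it. But

$$\Diamond p\wedge\Diamond\neg p\to\Diamond(p\wedge\langle\le\rangle\neg p)\vee\Diamond(\neg p\wedge\langle\le\rangle p)$$

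fails when the fact $p$ holds at exactly one state. This formula is valid on total preorders. ∎

**Definition 5 (Axiomatics of OCL).** The calculus OCL extends the minimal normal logic of the eight modalities. Its first group of axioms follows [7]:

- S5 for $\Box$, S4 for $[\le]$, and $M\varphi\to\Diamond\varphi$ for every $M$;
- exactly one court holds, and exactly one decision atom holds;
- $\neg\mathtt H(c,c)$ and $\mathtt H(c,c')\wedge\mathtt H(c',c'')\to\mathtt H(c,c'')$;
- $\mathtt H(c,c')\to\Box\mathtt H(c,c')$ and $\mathtt B(c,c')\to\Box\mathtt B(c,c')$;
- (Nam) $\ n{:}\varphi\to\Box(n\to\varphi)$.

The second group is:

$$
\begin{array}{ll}
\text{(Tot)}&\Diamond n\wedge\Diamond m\to n{:}\langle\le\rangle m\vee m{:}\langle\le\rangle n\\
\text{(Fut)}&n{:}\mathsf Fm\leftrightarrow\Diamond n\wedge\Diamond m\wedge\neg(m{:}\langle\le\rangle n)\\
\text{(Past)}&n{:}\mathsf Pm\leftrightarrow m{:}\mathsf Fn\\
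\text{(Sup)}&\mathsf{Sup}\,m\leftrightarrow\mathtt R^\exists(m\wedge\mathsf d)\wedge\mathsf Pm\\
\text{(Over)}&n{:}\mathsf{POver}\,m\leftrightarrow m{:}\mathsf{Overrules}(n)\\
\text{(Best1)}&\mathsf{Best}\,m\to\mathsf{Bind}\,m\wedge\neg\mathsf{Bind}\,\mathsf{Above}(m)\\
\text{(Best2)}&\mathsf{Bind}\,m\to\mathsf{Best}(m\vee\mathsf{Above}(m))\\
\text{(Inc)}&n\wedge\mathsf{Breach}(n,m)\to\mathsf{Inc}\\
\text{(First)}&\Diamond(\mathsf d\wedge\varphi)\to\Diamond(\mathsf d\wedge\varphi\wedge\neg\mathsf P(\mathsf d\wedge\varphi))\\
\text{(Last)}&\Diamond(\mathsf d\wedge\varphi)\to\Diamond(\mathsf d\wedge\varphi\wedge\neg\mathsf F(\mathsf d\wedge\varphi))
\end{array}
$$

There are three further rules. In each, $m$ differs from $n$ and does not occur in $\varphi$ or $\theta$.

- (NAME) From $m\to\theta$ infer $\theta$.
- (PASTE) From $n{:}Mm\wedge m{:}\varphi\to\theta$ infer $n{:}M\varphi\to\theta$.
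- (BREACH) From $n{:}\mathsf{Breach}(n,m)\to\theta$ infer $n{:}\mathsf{Inc}\to\theta$.

The calculus OCL⁺ adds the two common law axioms of [7]:

$$\mathrm{SL}:=\textstyle\bigwedge_{c\ne c'}(\mathtt H(c,c')\leftrightarrow\mathtt B(c,c')),\qquad \mathrm{OL}:=\Box(\mathsf t(?)\to[\le]\mathsf t(?)).$$

**Theorem 1.**

1. *A formula is provable in OCL iff it is valid on $\mathbf{OCM}$. It is provable in OCL⁺ iff it is valid on $\overline{\mathbf{OCM}}$.*
2. *A formula $\varphi$ satisfiable in either class has a model in that class with at most $2^{O(|\varphi|\cdot|\mathtt{Courts}|^2)}$ decided states. Some satisfiable formulas require $2^{\Omega(|\varphi|)}$ decided states.*
3. *Satisfiability in either class is ExpTime-complete, whether $\mathtt{Courts}$ is fixed or listed in the input.*

Two features of the statement are unavoidable. No sound finitary calculus is strongly complete, since $\{\Diamond\mathsf{Sup}^j\top:j\ge1\}$ is finitely satisfiable but not satisfiable. Also, the undecided states cannot be bounded, since $\Box\mathsf F\top$ has only infinite models.

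The proof ends in Section 5. Its first step is the usual Henkin construction for logics with names [2,10]. This may produce infinitely many decided states, so we record what it does guarantee.

**Definition 6 (Tame structure).** A named coherent structure is *tame* if:

- **(T1)** every nonempty set of decided states that is defined by a formula has an earliest and a latest member;
- **(T2)** for every $x$, each member of $\bar\beta_x$ lies in $\mathit{Best}_x$ or is outranked by a member of $\mathit{Best}_x$.

Every open model is tame.

**Proposition 3.** *OCL is sound for $\mathbf{OCM}$, and OCL⁺ for $\overline{\mathbf{OCM}}$. Every OCL-consistent formula is satisfied in a tame structure.*

*Proof.* The axioms are valid by the readings given after Definition 4. Finiteness of $S_d$ is used for (Best2), (First) and (Last).

Suppose that the conclusion of NAME, PASTE or BREACH fails at a state. By Remark 1, we may put $m$ on that state, on the witness of $M\varphi$, or on the witness of (PI), respectively. The premise then fails. Renaming preserves both classes, so both calculi are sound.

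Let $\varphi$ be consistent. By NAME, $\varphi\wedge n_0$ is consistent for a fresh $n_0$. Extend it to a maximal consistent set $\Gamma$, one formula at a time, with two provisions:

- on adding $n{:}M\psi$, also add $n{:}Mm\wedge m{:}\psi$ for a fresh $m$;
- on adding $n{:}\mathsf{Inc}$, also add $n{:}\mathsf{Breach}(n,m)$ for a fresh $m$.

Each stage is finite, so fresh names exist. PASTE and BREACH ensure that consistency is kept.

For $\Diamond n\in\Gamma$, put $\Gamma_n=\{\psi:n{:}\psi\in\Gamma\}$. By (Nam) and S5, each $\Gamma_n$ is maximal consistent, contains $n$, and agrees with $\Gamma$ on all formulas $\Diamond\psi$. Further, $m\in\Gamma_n$ implies $\Gamma_m=\Gamma_n$, and $\Gamma_{n_0}=\Gamma$.

Take the sets $\Gamma_n$ as states, and read $V$, $f$, $I$ and the jurisdiction from their atoms. The first group of axioms makes this well defined. Call $\Gamma_m$ an $M$-successor of $\Gamma_n$ if $Mm\in\Gamma_n$.

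If $Mm\in\Gamma_n$ and $\psi\in\Gamma_m$, then $\Box(m\to\psi)\in\Gamma_n$, and so $M\psi\in\Gamma_n$. In particular, the successor relation does not depend on the choice of names. Conversely, if $M\psi\in\Gamma_n$, the first provision gives an $M$-successor containing $\psi$. Thus truth coincides with membership in this Kripke model, and all axioms hold everywhere in it.

It remains to identify the successor relations. Define $\le$ and $\mathcal R$ from those of $\langle\le\rangle$ and $\mathtt R^\exists$. The relation for $\Diamond$ is universal, and S4 and (Tot) make $\le$ a total preorder. The axioms (Fut), (Past), (Sup) and (Over), in this order, show that $\mathsf F,\mathsf P,\mathsf{Sup},\mathsf{POver}$ have the relations of Definition 4. So the abbreviations following that definition have their intended meanings.

By (Best1), every $\mathsf{Best}$-successor of $x$ lies in $\mathit{Best}_x$. By (Best2), each member of $\bar\beta_x$ is such a successor or is outranked by one. This gives the reverse inclusion, and also (T2). Finally, (Inc) and the second provision give coherence, while (First) and (Last) give (T1). ∎

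## 4 Certificates for Satisfiability

We now turn a tame structure into an open model with few decided states. Merging states that satisfy the same subformulas is unsafe, because (PI) compares the date of a case with the dates at which its precedents were overruled. We extract a finite certificate and build a new model from it.

Fix a formula $\varphi$. For each name $n$ in $\varphi$, let

$$\mathsf{Spent}(n):=\mathsf P(\neg\mathsf{Inc}\wedge\mathsf{Overrules}(n)).$$

In any structure, this holds at $x$ iff $n$ names a state that is spent at $x$. Let $\Sigma$ be the closure under subformulas of $\varphi$, $\mathsf{Overruled}$, these formulas $\mathsf{Spent}(n)$, and all court, decision, $\mathtt H$ and $\mathtt B$ atoms. Put $k=|\Sigma|$ and $\kappa=13k^2$. If $\varphi$ has $\nu$ names, then

$$k=O\big(|\varphi|+(\nu+1)|\mathtt{Courts}|^2\big).\tag{2}$$

### 4.1 Calendars and Dossiers

A *type* is a pair $\tau=(\Phi,z)$, where $z\in\{1,\dots,4k+1\}$ is its *zone*. The set $\Phi\subseteq\Sigma$ must respect the Boolean connectives and contain exactly one court and one decision atom. We write $\psi\in\tau$ for $\psi\in\Phi$. The type is *undecided* if it contains $\mathsf t(?)$, and *decided* otherwise.

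**Definition 7 (Calendar).** A *calendar* consists of:

- a jurisdiction;
- zones $1,\dots,Z$ with $Z\le4k+1$, each declared *rigid* or *elastic*;
- sets $A_1,\dots,A_Z\subseteq\Sigma$;
- a set of *registered* types, each having a rigid zone and containing a name, with no name in two of them.

Write $z\lhd z'$ if $z<z'$, or if $z=z'$ is elastic. A type $(\Phi,z)$ with $z\le Z$ *fits* the calendar if:

- **(F1)** $\Phi\subseteq A_z$, and the $\mathtt H$ and $\mathtt B$ atoms in $\Phi$ are exactly those true in the jurisdiction;
- **(F2)** whenever $\psi\in A_{z'}$, the set $\Phi$ contains those of the following that lie in $\Sigma$: $\Diamond\psi$; $\langle\le\rangle\psi$ if $z\le z'$; $\mathsf F\psi$ if $z\lhd z'$; and $\mathsf P\psi$ if $z'\lhd z$;
- **(F3)** it is registered if it contains a name.

A rigid zone will be one instant. An elastic zone can be stretched to as many instants as we need.

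A *labelled structure* is a structure over the calendar's jurisdiction with a fitting type $\lambda(y)$ for each state $y$. Each state must agree with its label on the atoms in $\Sigma$, including $\mathsf{Inc}$. Zones must be weakly increasing along $\le$, and states in the same rigid zone must be simultaneous.

A pair $(y,x)$ of its states is *admissible* if the following hold whenever the modal formula concerned lies in $\Sigma$:

- $\psi\in\lambda(y)$ implies $\mathtt R^\exists\psi\in\lambda(x)$;
- if $y$ is decided and $y<x$, then $\psi\in\lambda(y)$ implies $\mathsf{Sup}\,\psi\in\lambda(x)$;
- if $(y,x)$ is an overruling pair, then $\psi\in\lambda(x)$ implies $\mathsf{POver}\,\psi\in\lambda(y)$.

Admissibility depends only on the two labels and on whether $y<x$.

**Definition 8 (Dossier).** A *dossier* for $\tau$ is a labelled structure with at most $\kappa$ states and a root $x$ labelled $\tau$, such that:

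- **(D1)** every pair in $\mathcal R$ is admissible;
- **(D2)** (PI) holds at $x$, and for each $M\psi\in\Sigma$ we have $M\psi\in\tau$ iff $\psi\in\lambda(y)$ for some $y\in\rho_M(x)$;
- **(D3)** if $y\in\beta_x$ and $\mathsf{POver}\,\psi\in\lambda(y)$, then $\psi\in\lambda(u)$ for some $u\in\omega_y$;
- **(D4)** if $y\in\beta_x$ and $\lambda(y)$ contains a name $n$, then $\mathsf{Spent}(n)\in\tau$ iff $y$ is spent at $x$.

All notions are computed inside the dossier. A *$T$-dossier* is one whose labels lie in the set $T$.

A dossier justifies one case by reference to others. The next definition keeps these justifications from requiring an infinite sequence of decided cases, in either direction of time.

**Definition 9 (Certificate).** Let $T$ be a set of fitting types, and let $X,Y\subseteq T$ be disjoint. The set $Y$ is a *past layer over* $X$ if each $\tau\in Y$ has a $T$-dossier, with root $x$, in which:

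- every $y\le x$ has its label in $X\cup Y$;
- unless all types in $Y$ are undecided, every $y<x$ has its label in $X$.

The set $T$ is *past-founded* if it has a partition into nonempty sets $Y_1,\dots,Y_r$ such that each $Y_j$ is a past layer over $X_{j-1}:=Y_1\cup\dots\cup Y_{j-1}$. *Future layers* and *future-founded* sets are defined with $y\ge x$ and $y>x$ instead.

A *certificate* for $\varphi$ is a calendar together with a set $T$ of fitting types that is past-founded and future-founded and has a type containing $\varphi$.

A type may use different dossiers for the two directions.

### 4.2 From Tame Structures to Certificates

**Proposition 4.** *If $\varphi$ is satisfied in a tame structure $C$, then it has a certificate.*

*Proof.* **The calendar.** For each $\psi\in\Sigma$, consider the four sets of states that lie weakly before, strictly before, strictly after, and weakly after some $\psi$-state. The first three are defined by $\langle\le\rangle\psi$, $\mathsf F\psi$ and $\mathsf P\psi$. The fourth is defined by $\neg\mathsf Fn$ if $n$ names an earliest $\psi$-state, and by $\mathsf P\psi$ if there is no earliest one.

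Each of these sets is closed downwards or upwards. Together they cut $S$ into at most $4k+1$ nonempty definable intervals, which we take as zones. Declare a zone rigid if all its states are simultaneous. The zone of a state named by $n\in\Sigma$ is rigid, as the first and fourth sets for $n$ show.

Label each state by its zone and the members of $\Sigma$ true at it. Let $T$ be the set of labels, and let $A_z$ consist of the members of $\Sigma$ true somewhere in zone $z$. Use the jurisdiction of $C$, and register the types in $T$ that contain names.

Conditions (F1) and (F3) are immediate, and so is (F2) for $\Diamond$ and for distinct zones. Suppose that $\psi$ holds somewhere in zone $z$. Then $\langle\le\rangle\psi$ holds throughout $z$. If $z$ is elastic, choose $x_1<x_2$ in it. Since $x_2$ satisfies $\langle\le\rangle\psi$, the state $x_1$ satisfies $\mathsf F\psi$, and hence so does all of $z$. The argument for $\mathsf P\psi$ is symmetric. Thus all types in $T$ fit.

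**The dossiers.** Fix a state $x$. Form a set $W$ containing $x$ and the following states:

1. a witness for each $M\psi\in\Sigma$ true at $x$;
2. one member of $\mathit{Best}_x$ from each court represented there;
3. if $x\in I$, a witness for (PI);
4. if $x$ is decided and unmarked, then for each $y$ from items 1 and 2 that is in force for $x$ with $f(y)\ne f(x)$, a state $y'$ in force for $x$ with $f(y')=f(x)$ that $y$ does not outrank.

The choices in items 3 and 4 exist by coherence, and $|W|\le4k+1$.

Let $D$ consist of $W$ and, for each $y\in W\cap\beta_x$, the following further states. Take a witness for each $\mathsf{POver}\,\psi\in\lambda(y)$. If $y$ is spent at $x$, take a witness for that as well. Then $|D|\le4k+1+4k(k+1)\le\kappa$.

Restrict $C$ to $D$, and delete the relevance pairs $(y,x)$ with $y\notin W$. Condition (D1) holds because the labels record truth in $C$.

The potentially binding precedents of $x$ in $D$ are the members $y$ of $W\cap\beta_x$. For these, the chosen witnesses ensure that being overruled and being spent at $x$ mean the same in $D$ as in $C$. The same follows for being in force and for belonging to $\bar\beta_x$. We also obtain (D3) and (D4).

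Suppose that $y\in W\cap\bar\beta_x$ is not best in $C$. By (T2), some best precedent outranks it. Best precedents from one court are simultaneous, so a state from item 2 outranks $y$ as well. Hence the best precedents of $x$ in $D$ are exactly the members of $W\cap\mathit{Best}_x$.

For every $M$, the set $\rho_M(x)$ computed in $D$ is therefore contained in the one computed in $C$, and it contains the witnesses from item 1. This proves the modal part of (D2).

If $x\in I$, the witness from item 3 still works in $D$. If $x$ is decided and unmarked, any witness for the right side of (PI) in $D$ would come from items 1 and 2, since item 4 adds only states with outcome $f(x)$. But item 4 defeats all such candidates. If $x$ is undecided, both sides of (PI) are false. So $D$ is a $T$-dossier with root $x$, and its order is inherited from $C$.

**The layers.** For $\tau\in T$, let $U_\tau$ be the set of states weakly after some state labelled $\tau$. These sets form a chain. List the distinct ones as $U_1\supsetneq\dots\supsetneq U_r$, put $U_{r+1}=\emptyset$, and let $Y_j=\{\tau:U_\tau=U_j\}$.

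Given $\tau\in Y_j$, choose a state $x\notin U_{j+1}$ labelled $\tau$. One exists, since otherwise $U_j\subseteq U_{j+1}$. Every $y\le x$ then has its label in $X_j$.

Suppose that $Y_j$ contains a decided type. The states of that type form a definable set, so $U_j$ has an earliest member by (T1). Some state labelled $\tau$ is simultaneous with this member, and we choose it as $x$. It lies outside $U_{j+1}$. Every $y<x$ now lies outside $U_j$, and so has its label in $X_{j-1}$.

The dossiers of the chosen states show that $Y_j$ is a past layer over $X_{j-1}$. The same argument with the order reversed shows that $T$ is future-founded. ∎

### 4.3 From Certificates to Open Models

Fix a certificate. We first distribute its types over time. In each elastic zone the past layers appear one by one, until all types of the zone are present. The future layers then disappear one by one.

**Proposition 5.** *There are a countable linear order $L$ and sets $w_i\subseteq T$, for $i\in L$, with the following properties.*

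1. *$L$ is a concatenation $L_1\cdots L_Z$, where $L_z$ is a single instant if $z$ is rigid. The types occurring on $L_z$ are exactly the types in $T$ of zone $z$.*
2. *At most $2Z\kappa|T|$ instants carry a decided type.*
3. *For each $i$ and $\tau\in w_i$, there are a dossier for $\tau$, with root $x$, and a map $h$ from it to $L$ such that $h(x)=i$, $\lambda(y)\in w_{h(y)}$ for all $y$, and:*
   - **(P1)** *$y<x$ iff $h(y)<i$; and $x<y$ implies $i<h(y)$;*
   - **(P2)** *for decided $y,y'<x$, we have $y\le y'$ iff $h(y)\le h(y')$.*

*Proof.* Let $Y_1,\dots,Y_r$ be the past layers and $Y'_1,\dots,Y'_q$ the future layers, with partial unions $X_j$ and $X'_j$. Let $T_z$ be the set of types in $T$ of zone $z$. A rigid zone gets one instant carrying $T_z$. An elastic zone gets the order

$$L_z=J_1G_1\cdots J_rG_r\;G'_qJ'_q\cdots G'_1J'_1 .$$

The blocks are as follows.

- $G_j$ has $\kappa$ instants carrying $X_j\cap T_z$, and $G'_j$ has $\kappa$ instants carrying $X'_j\cap T_z$.
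- If all types in $Y_j$ are undecided, $J_j$ is a copy of the negative integers carrying $Y_j\cap T_z$. Otherwise it is empty.
- If all types in $Y'_j$ are undecided, $J'_j$ is a copy of the positive integers carrying $Y'_j\cap T_z$. Otherwise it is empty.

Items 1 and 2 follow. Note that both $G_r$ and $G'_q$ carry all of $T_z$.

For item 3, let $i\in L_z$ and $\tau\in w_i$. To *embed* states in a block is to map them so that $\le$ is preserved and reflected. A block of $\kappa$ instants is long enough for any dossier. Whichever dossier is chosen below, embed its states of each other elastic zone in the block $G_r$ of that zone. Send its states of each other rigid zone to that zone's instant. Send the root to $i$. It remains to place the other states of zone $z$.

*The zone $z$ is rigid.* Take any $T$-dossier for $\tau$, and send these states to $i$.

*The instant $i$ lies in $J_1G_1\cdots J_rG_r$.* Let $\tau\in Y_j$, and take the dossier supplied by that past layer. The instant $i$ lies in $J_j$ or in some $G_l$ with $l\ge j$.

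- Send the states weakly after the root into $G'_q$.
- Embed the strictly earlier states with labels in $X_{j-1}$ in $G_{j-1}$.
- Any remaining state is strictly earlier and has its label in $Y_j$. In that case all types in $Y_j$ are undecided, and we send the state to an instant of $J_j$ before $i$.

*The instant $i$ lies in $G'_qJ'_q\cdots G'_1J'_1$.* Let $\tau\in Y'_j$, and take the dossier supplied by that future layer. The instant $i$ lies in $J'_j$ or in some $G'_l$ with $l\ge j$.

- Embed the strictly earlier states in $G_r$.
- Send the weakly later states with labels in $X'_{j-1}$ into $G'_{j-1}$.
- The remaining states have labels in $Y'_j$. If $J'_j$ is nonempty, send them to one of its instants after $i$. Otherwise they are simultaneous with the root, and we send them to $i$, which carries all of $Y'_j\cap T_z$.

In each case (P1) holds by construction. Within each zone, the decided states earlier than the root are embedded together, which gives (P2). ∎

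We must now add relevance links. The difficulty is that a link needed by one case may overrule a precedent too early for another. We handle this with a second, *sheltered* copy of each state whose type contains no name. The sheltered copy is overruled as late as its type permits.

**Proposition 6.** *If $\varphi$ has a certificate, then it is satisfied in an open model with $2^{O(k)}$ decided states.*

*Proof.* **States.** For each $i\in L$ and $\tau\in w_i$, take an *ordinary* state $(i,\tau,0)$. If $\tau$ contains no name, take also a *sheltered* state $(i,\tau,1)$. Order the states by $i$, label them by $\tau$, and read $V$, $f$ and $I$ from the labels.

By (F3), each name holds at no more than one state. There are at most $4Z\kappa|T|^2$ decided states. This is $2^{O(k)}$, since $|T|\le Z2^k$.

For each state $s=(i,\tau,e)$, fix a dossier $D_s$ with root $x$ and a map $h$ as in Proposition 5. For $y\in D_s$, let $\hat y$ be a state with time $h(y)$ and label $\lambda(y)$. We choose the sheltered one if $y$ is in force for $x$ and $\lambda(y)$ contains no name. Otherwise we choose the ordinary one. The symbols $x$ and $\hat y$ always refer to the state $s$ under discussion.

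Three facts follow from (D1), (P1) and (P2).

- **(a)** If $y\mathcal Rx$ in $D_s$, then $(\hat y,s)$ is admissible.
- **(b)** If $u\in\omega_x$, then $(s,\hat u)$ is an admissible overruling pair.
- **(c)** If $y\in\beta_x$ and $u\in\omega_y$, then $(\hat y,\hat u)$ is an admissible overruling pair, and $\hat u<s$ iff $u<x$.

In (c), the inequality $\hat y<\hat u$ follows from (P2) when $u<x$, and from $\hat y<s\le\hat u$ otherwise.

**Relevance.** For each state $s$, put the following pairs into $\mathcal R$.

- **(R1)** All pairs $(\hat y,s)$ with $y\mathcal Rx$ in $D_s$.
- **(R2)** If $s$ is ordinary, all admissible overruling pairs $(s,v)$.
- **(R3)** If $s$ is sheltered, one pair $(s,v)$ for each $\mathsf{POver}\,\psi\in\lambda(s)$. The *candidates* are the states $v$ such that $\psi\in\lambda(v)$ and $(s,v)$ is an admissible overruling pair. Choose a marked candidate if there is one, and a latest candidate otherwise.

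The set of candidates is nonempty by (D2) and (b). It is finite because candidates are decided. All pairs in $\mathcal R$ are admissible.

By (1), the pairs from (R2) and (R3) create no potentially binding precedents. Therefore

$$\beta_s=\{\hat y:y\in\beta_x\}.\tag{3}$$

Moreover, (R1) makes a sheltered state relevant only as a potentially binding precedent. So, again by (1), all potential overrulers of a sheltered state come from (R3).

**Labels record truth.** We claim that for every state $s$ and every $M\psi\in\Sigma$,

$$M\psi\in\lambda(s)\iff\psi\in\lambda(v)\text{ for some }v\in\rho_M(s).\tag{4}$$

For $\Diamond,\langle\le\rangle,\mathsf F,\mathsf P$, the forward direction follows from (D2) and (P1). The converse follows from (F1) and (F2), because the zones of two strictly ordered states are related by $\lhd$.

For $\mathtt R^\exists$ and $\mathsf{Sup}$, the forward direction follows from (D2), (P1) and (R1). For $\mathsf{POver}$, it follows from (D2), (b), (R2) and (R3). In all three cases the converse is admissibility.

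For $\mathsf{Best}$, let $y\in\beta_x$. By (D1) and (D3), $y$ is overruled in $D_s$ iff $\mathsf{Overruled}\in\lambda(y)$. By (4) for $\mathsf{POver}$, this holds iff $\hat y$ is overruled. Hence $y\in\bar\beta_x$ iff $\hat y\in\bar\beta_s$. By (P2), the map $y\mapsto\hat y$ preserves and reflects outranking on $\beta_x$. By (3), it therefore maps $\mathit{Best}_x$ onto $\mathit{Best}_s$, and (D2) gives (4).

Induction on formulas now shows that each $\psi\in\Sigma$ holds at $s$ iff $\psi\in\lambda(s)$. So far, $\mathsf{Inc}$ has been treated as an ordinary atom.

**Coherence.** Fix $s$, and let $y\in\beta_x$ in $D_s$. We claim that

$$y\text{ is in force for }x\iff\hat y\text{ is in force for }s.\tag{5}$$

The condition on marks and courts depends only on labels. If it fails, both sides are false. Assume that it holds. We must show that $y$ is spent at $x$ iff $\hat y$ is spent at $s$.

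*Case 1: $\lambda(y)$ contains a name $n$.* By (D4), $y$ is spent at $x$ iff $\mathsf{Spent}(n)\in\lambda(s)$. Since labels record truth and $n$ names $\hat y$, this holds iff $\hat y$ is spent at $s$.

*Case 2: $\lambda(y)$ contains no name, and $y$ is spent at $x$.* Then $\hat y$ is ordinary. Take an unmarked $u\in\omega_y$ with $u<x$. By (c) and (R2), $\hat u$ is an unmarked member of $\omega_{\hat y}$ earlier than $s$. So $\hat y$ is spent at $s$.

*Case 3: $\lambda(y)$ contains no name, and $y$ is not spent at $x$.* Then $\hat y$ is sheltered. Let $v\in\omega_{\hat y}$ be unmarked. It was chosen in (R3) for some $\mathsf{POver}\,\psi\in\lambda(y)$. Hence all candidates for that formula are unmarked, and $v$ is a latest one.

By (D3), some $u\in\omega_y$ has $\psi\in\lambda(u)$, and by (c), $\hat u$ is a candidate. So $u$ is unmarked. Since $y$ is not spent at $x$, we have $x\le u$. Consequently $s\le\hat u\le v$. As $v$ was arbitrary, $\hat y$ is not spent at $s$.

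This proves (5). By (3), (5) and (P2), the right side of (PI) holds at $s$ iff it holds at $x$ in $D_s$. By (D2), the latter is equivalent to $\mathsf{Inc}\in\lambda(s)$, that is, to $s\in I$. The structure is therefore coherent.

Finally, name all states by Remark 1, keeping the names in $\Sigma$. The result is an open model, and $\varphi$ holds at any state whose label contains it. ∎

## 5 Deciding Satisfiability

**Proposition 7.** *The existence of a certificate for $\varphi$ is decidable in time $2^{k^{O(1)}}$.*

*Proof.* There are $2^{O(k^2)}$ calendars, and we try each in turn. For a given calendar there are $2^{O(k^4)}$ rooted labelled structures with at most $\kappa$ states, up to isomorphism and ignoring atoms outside $\Sigma$. Conditions (D1)–(D4) can be checked in time polynomial in $k$. So we can list all dossiers.

Given $X\subseteq T$, we can find a nonempty past layer over $X$ whenever one exists, by making two runs.

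- The first starts with $Y=T\setminus X$ and requires both conditions of Definition 9, without the exemption for undecided types.
- The second starts with $Y$ the set of undecided types in $T\setminus X$ and requires only the first condition.

Each run repeatedly deletes from $Y$ the types that lack a suitable dossier. Both results are past layers over $X$. Every past layer over $X$ is contained in one of them, because the conditions are monotone in $Y$.

Starting from $X=\emptyset$, add nonempty layers for as long as possible, and call the result $p(T)$. If $p(T)=T$, then $T$ is past-founded. Also, every past-founded $T^*\subseteq T$ is contained in $p(T)$. Otherwise, take the first layer $Y_j$ of $T^*$ not contained in $p(T)$. Then $Y_j\setminus p(T)$ is a nonempty past layer over $p(T)$, a contradiction.

Compute $p'(T)$ in the same way with future layers. Begin with all fitting types, and replace $T$ by $p(T)\cap p'(T)$ until nothing changes. The final set is past-founded and future-founded, and it contains every set of fitting types with both properties. Accept if one of its types contains $\varphi$. There are at most $Z2^k$ types, so each loop has $2^{O(k)}$ rounds. ∎

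**Proof of Theorem 1.** By Propositions 3, 4 and 6, the following are equivalent:

- $\varphi$ is OCL-consistent;
- $\varphi$ is satisfied in a tame structure;
- $\varphi$ has a certificate;
- $\varphi$ has an open model with $2^{O(k)}$ decided states;
- $\varphi$ has an open model.

Together with (2) and Proposition 7, this gives completeness and both upper bounds for $\mathbf{OCM}$.

The formula $\mathrm{SL}\wedge\mathrm{OL}$ holds at a state of an open model iff the model satisfies (SD) and (O). If $\varphi$ is valid on $\overline{\mathbf{OCM}}$, then OCL proves $\mathrm{SL}\wedge\mathrm{OL}\to\varphi$, and so OCL⁺ proves $\varphi$. The upper bounds for $\overline{\mathbf{OCM}}$ follow by applying the above, with (2), to $\varphi\wedge\mathrm{SL}\wedge\mathrm{OL}$.

For the lower bound in item 2, read facts $p_1,\dots,p_r$ as a binary counter, with $p_1$ least significant. The formula $e_j:=\neg(p_j\leftrightarrow\bigwedge_{i<j}\neg p_i)$ gives bit $j$ of the counter minus one. Consider

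$$\mathsf d\wedge\bigwedge_jp_j\wedge\Box\Big(\bigvee_jp_j\to\mathsf{Sup}\top\Big)\wedge\Box\bigwedge_j\big((e_j\to\neg\mathsf{Sup}\,\neg p_j)\wedge(\neg e_j\to\neg\mathsf{Sup}\,p_j)\big).$$

This formula has $O(r)$ distinct subformulas, and it forces a decided state for each of the $2^r$ counter values. It is satisfied by a chain of decided cases in which each is relevant only for the next. With $\mathcal H=\mathcal B=\emptyset$, this chain lies in $\overline{\mathbf{OCM}}$.

For hardness, we use that satisfiability in the modal logic K with the universal modality is ExpTime-complete [11]. Read its two diamonds as $\mathtt R^\exists$ and $\Diamond$. Every open model yields a Kripke model for this language. Conversely, a satisfiable formula has a countable Kripke model. Make all its states undecided, simultaneous and of one court, name them, and put $\mathcal H=\mathcal B=I=\emptyset$. The result lies in $\overline{\mathbf{OCM}}$. ∎

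We can now return to the models of [7]. Given a finite set $\mathtt{Names}_d$ and a formula $\varphi$, let

$$\delta_\varphi:=\Box\Big(\mathsf d\leftrightarrow\bigvee_{n\in\mathtt{Names}_d}n\Big)\wedge\bigwedge_{n\text{ in }\varphi,\ n\notin\mathtt{Names}_d}\Box(n\to\mathsf t(?)).$$

**Corollary 1.** *A formula $\varphi$ is valid on $\mathbf{TJCM}$ iff OCL proves $\delta_\varphi\to\varphi$. It is valid on $\overline{\mathbf{TJCM}}$ iff OCL⁺ proves $\delta_\varphi\to\varphi$. Satisfiability in either class is ExpTime-complete, with $\mathtt{Names}_d$ fixed or listed in the input, both for our language and for that of [7].*

*Proof.* The formula $\delta_\varphi$ is valid on $\mathbf{TJCM}$. Conversely, take an open model of $\delta_\varphi$. Erase the names that are neither in $\varphi$ nor in $\mathtt{Names}_d$, and give fresh names to the undecided states. The result lies in $\mathbf{TJCM}$, and neither the truth of $\varphi$ nor (SD) and (O) is affected. Theorem 1 now gives the equivalences and the upper bound. The hardness reduction uses only the language of [7] and only undecided states, so it applies here too. ∎

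## 6 Conclusion and Related Works

We have axiomatised the logic of temporal and jurisdictional classifier models over all finite case bases, with *per incuriam* and the choice of best precedents in the language. Satisfiability is ExpTime-complete, as it already is for the original language and models. Expressible properties of a conflict-resolution principle, such as the one in Example 1, can therefore be decided for all case bases at once.

The models and the legal notions are those of [7]. They develop the semantic account of [6], whose definition of *per incuriam* differs and is not treated here. Liu and Lorini [14] give completeness and complexity results for classifier logic without time, courts or relevance.

Several ingredients of the proof are known. NAME, PASTE and the Henkin construction come from hybrid logic [2,10]. The axioms (First) and (Last) are forms of Löb's axiom, and replacing a definably well-founded structure by a well-founded one is a strategy of Doets [8]. The use of first and last occurrences of types is familiar from two-variable logic over orders [16]. Proposition 7 refines Pratt's elimination of types [17]. What the legal operators require in addition is the construction of Section 4, which preserves the recursive condition (PI) while rebuilding time and relevance.

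Description logics with concrete domains also compare values attached to related objects, and have ExpTime procedures in several settings [1,5,13]. Demri and Gu [5] treat nominals, and separately inverse roles without nominals. Our language combines names, a restricted converse of relevance and a finiteness condition, so those results do not apply directly.

Our construction uses the freedom to choose the relevance relation, which [7] leaves unconstrained. It does not cover models where relevance is determined by the facts, as in Horty's *a fortiori* constraint [12]. We leave the axiomatisation and complexity of that class open.
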